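# On the Cost of Not Knowing the High-order Model in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved that a model of the objective function with accuracy of order $p+\beta$, Taylor or not, yields an approximate KKT point or a target value in $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations, under general constraints. We suppose instead that every evaluation supplies $N$ candidate models, and that only one of them, always the same but unknown, is guaranteed to have this accuracy. Given a feasible initial point and a modulus of continuity of the gradient, the extra cost is an additive term $O(r+r\log N/\log r)$, where $r$ is the inverse Ackermann function of a quantity determined by that modulus. This term is optimal for deterministic algorithms at fixed accuracy and in unrestricted dimension, when $r$ is large and $N$ lies between $8r^2$ and an Ackermann function of $r$. If the objective is exactly one of $N$ known functions, the worst-case number of evaluations is exactly $\lfloor\log_2N\rfloor$. Only evaluations of the objective are counted.

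## 1 Introduction

This paper concerns the minimization of an expensive smooth function, subject to possibly nonconvex constraints, when many models of the function are available and we do not know which one is accurate.

Regularized Taylor models of degree $p$ give a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-\frac{p+1}{p}})$ evaluations when the $p$-th derivatives are Lipschitz [5], and this bound is optimal [6]. Hölder derivatives were treated in [7, 10]. Martínez [14] showed that the Taylor structure is unnecessary. Any model whose gradient has an error of order $p+\beta-1$ leads to the bound $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$, without constraint qualifications, even if the objective has no second derivatives.

A Taylor model is determined by the function, whereas a general model must be chosen by someone. We therefore ask what happens if we only know that one of $N$ candidates satisfies the hypothesis of [14]. Running $N$ copies of the method multiplies the bound by $N$. Identifying the right candidate can take $N-1$ evaluations, as functions with disjoint supports show.

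Convergent methods that manage or combine surrogate models are well established [1, 13]. The closest complexity result that we know is due to Dong, Yang, and Ma [9]. They assume that the objective belongs to a known class of functions with Lipschitz Hessians. For a class of size $N$, their method finds an approximate second-order point with $\tilde O(\varepsilon^{-8}\log N)$ function values.

We will prove that
$$O\Big(\varepsilon^{-\frac{p+\beta}{p+\beta-1}}+r+\frac{r}{\log r}\log N\Big)$$
evaluations suffice, given a feasible initial point and a modulus of continuity of the gradient (Theorem 2.1). The objective need not belong to a known class, and the wrong candidates may be arbitrary $C^1$ functions. For a Hölder gradient, $r$ grows like the inverse Ackermann function of $1/\varepsilon$. When the objective is one of $N$ known functions, $\lfloor\log_2N\rfloor$ values suffice for every $\varepsilon$, and this is sharp (Theorem 2.2). This removes the factor $\varepsilon^{-8}$ of [9] for finite classes. Finally, the factor $r/\log r$ cannot be removed for deterministic algorithms: Theorem 2.3 gives a matching lower bound at fixed $\varepsilon$, for large $r$ and a wide range of $N$.

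Elimination by majority vote is the halving method of learning theory [12]. Large majorities are used to trade queries against mistakes in [15], and a logarithmic saving of the same form as ours appears in [11]. Recursions that produce inverse Ackermann bounds come from data structures [2, 16]. Our lower bound uses sawtooth functions with hidden rises, as in [8], and weights in the style of the repeated averages of [4]. The new ingredients are a search over length scales, which exploits the growing accuracy of a model near its base point, and an adversary that resists every such search.

**Notation**

$\|\cdot\|$ is the Euclidean norm, and the minimum of two vectors is taken componentwise.

$F^{(m)}$ is the $m$-th iterate of $F$. On the positive integers we define
$$A_0(t)=t+1,\qquad A_{k+1}(t)=A_k^{(t+1)}(t),$$
and we set $\alpha(t)=\min\{k: A_k(1)\ge t\}$. The value $A_k(t)$ increases with both arguments. Also $A_2(t)\ge2^t$, and $A_k(A_k(t))\le A_{k+1}(t)$, with equality for $t=1$.

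## 2 Main results

Let $f$, $h_E$, and $h_I$ be continuously differentiable on $\mathbb R^n$, and let $g=\nabla f$. We consider the problem
$$\text{Minimize } f(x)\text{ subject to } x\in\Omega=\{x: h_E(x)=0,\ h_I(x)\le0\}.\tag{1}$$
We are given $x^0\in\Omega$, tolerances $\varepsilon,\epsilon>0$, and a value $f_{target}$ with $\Delta=f(x^0)-f_{target}>0$. Following [14], we call $x$ an *approximate solution* if either $x\in\Omega$ and $f(x)\le f_{target}$, or there are $\lambda$ and $\mu\ge0$ such that
$$\|g(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon,\tag{2}$$
$$\|h_E(x)\|\le\epsilon,\quad\|h_I(x)_+\|\le\epsilon,\quad\|\min\{\mu,-h_I(x)\}\|\le\epsilon.\tag{3}$$

We will use the AKKT theorem [3], which needs no constraint qualification. If $y$ is a local minimizer of a $C^1$ function $\phi$ on $\Omega$, then there are $z_k\to y$, $\lambda_k$, and $\mu_k\ge0$ such that $\nabla\phi(z_k)+h_E'(z_k)^T\lambda_k+h_I'(z_k)^T\mu_k\to0$ and $\min\{\mu_k,-h_I(z_k)\}\to0$.

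An *evaluation* at $\bar x$ returns $f(\bar x)$, $g(\bar x)$, and $C^1$ functions $M^1_{\bar x},\dots,M^N_{\bar x}$. As in [14], operations with the models and the constraints are not counted. Let $a=p+\beta-1>0$. We assume that, for some unknown index $i^*$ and some $L>0$,
$$\|g(x)-\nabla M^{i^*}_{\bar x}(x)\|\le L\|x-\bar x\|^{a}\quad\text{for all }x,\bar x.\tag{4}$$
This is hypothesis (2) of [14] for one candidate. We put $\delta=\varepsilon/13$ and assume that we know $\omega>0$ such that
$$\|g(x)-g(y)\|\le\delta\quad\text{whenever }\|x-y\|\le\omega.\tag{5}$$

Fix an integer $b\ge2$ with $b^a\ge16$. The choice $b=16$ serves for all $p\ge2$. The algorithm uses no other information about $a$, and none about $L$. Define
$$J=\max\Big\{1,\Big\lceil\log_b\frac{\Delta}{\delta\omega}\Big\rceil\Big\},\qquad r=\max\Big\{2,\alpha\Big(\frac{\Delta}{\delta\omega}\Big)\Big\},\tag{6}$$
so that $J\le A_r(1)$, and
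$$E=2(1+\sqrt r\ln N)+\big(1+(r+2)(b+1)\big)\Big(1+\frac{2\ln N}{\ln r}\Big).\tag{7}$$
For fixed $b$ we have $E=O(r+r\ln N/\ln r)$.

The algorithm keeps a set $\mathcal I$ of indices. A *probe* consists of an already evaluated base point $\bar x$, a tolerance $\tau$, and a functional $\Lambda$. The functional is either a gradient, $\Lambda\phi=\nabla\phi(y)$, or a multiple of a difference $\phi(y)-\phi(y')$. To *filter* is to remove from $\mathcal I$ all $i$ with $\|\Lambda M^i_{\bar x}-\Lambda f\|>\tau$.

A *forecast* of $\Lambda f$ is obtained as follows.

- If some $v$ satisfies $\|\Lambda M^i_{\bar x}-v\|\le\tau$ for more than $(1-r^{-1/2})|\mathcal I|$ indices $i\in\mathcal I$, the forecast is such a $v$. No evaluation is made.
- Otherwise the probe is *contested*. We compute $\Lambda f$ with at most two evaluations, filter, and use $\Lambda f$ as the forecast.

A forecast $v$ is *refuted* when we have computed $\Lambda f$ and found that $\|\Lambda f-v\|>2\tau$. Evaluations that are not made for contested probes are called *direct*.

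**Algorithm 2.1**

Evaluate at $x^0$. Initialize $x\leftarrow x^0$, $\rho\leftarrow\Delta/(\delta E)$, and $\mathcal I\leftarrow\{1,\dots,N\}$. Whenever $\mathcal I$ becomes empty, abandon the iteration, set $\rho\leftarrow\rho/2$ and $\mathcal I\leftarrow\{1,\dots,N\}$, and go to Step 1.

**Step 1.** If $f(x)\le f_{target}$, stop and return $x$. Otherwise set $y_0=x$ and $\ell=\rho b^{-J}$.

**Step 2.** For $j=0,\dots,b^J-1$, obtain a forecast $v_j$ of $g(y_j)$ with base $x$ and tolerance $\delta$. Then find either $y_{j+1}\in\Omega$ such that
$$\|y_{j+1}-y_j\|=\ell,\qquad v_j^T(y_{j+1}-y_j)\le-5\delta\ell,\tag{8}$$
or $z$, $\lambda$, and $\mu\ge0$ such that (3) holds at $z$ and
$$\|z-y_j\|\le\ell,\qquad\|v_j+h_E'(z)^T\lambda+h_I'(z)^T\mu\|\le10\delta.\tag{9}$$
In the second case go to Step 3 at once. If the loop is completed, go to Step 4.

**Step 3.** Evaluate at $y_j$. If $\|g(y_j)-v_j\|\le2\delta$, stop and return $z$. Otherwise filter with the probe of $v_j$ and go to Step 1.

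**Step 4.** Evaluate at $y_{b^J}$. If
$$f(y_{b^J})\le f(x)-\delta\rho,\tag{10}$$
declare the iteration successful, set $x\leftarrow y_{b^J}$, and go to Step 1.

**Step 5.** Use the search of Lemma 2.2 to refute a forecast of this iteration. Filter with its probe and go to Step 1.

By (6), we always have $\ell\le\omega$. The first lemma shows that Step 2 is well defined.

**Lemma 2.1** *For every $y_j\in\Omega$ and every $v_j$, one of the two alternatives of Step 2 can be fulfilled.*

*Proof* Minimize $v_j^T(y-y_j)+5\delta\|y-y_j\|^2/\ell$ over the points $y\in\Omega$ with $\|y-y_j\|\le\ell$. The minimum is nonpositive, so a minimizer at distance $\ell$ from $y_j$ satisfies (8). Any other minimizer is a local minimizer on $\Omega$, and there the gradient of the quadratic term has norm less than $10\delta$. The AKKT theorem then gives the second alternative. □

Test (10) may fail although almost all candidates predict descent at each step, because each candidate may rise steeply where it is outvoted. Bisection along the path would locate a wrong forecast with $O(J)$ evaluations. The next lemma needs only $O(r)$.

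A *node of depth* $t\in\{0,\dots,J\}$ is a piece of the polygon $y_0,\dots,y_{b^J}$ between two consecutive indices divisible by $b^{J-t}$. It has length $\rho b^{-t}$, and the nodes form a $b$-ary tree. The *slope* $s(I)$ of a node $I$ is the increment of $f$ between its endpoints divided by its length. It is the average of the slopes of the children of $I$. A node is *measured* if its endpoints have been evaluated.

**Lemma 2.2** *Let $I$ be a measured node of depth $j$ and let $u\in\mathbb R$. Assume that*
$$j<j'\le\min\{J,A_k(j+1)\}\quad\text{and}\quad s(I)\ge u+4^{-j}\delta.$$
*There is a search that uses at most $(k+2)(b+1)$ direct evaluations and, unless $\mathcal I$ becomes empty, either refutes one of its own forecasts or finds a measured descendant of $I$ of depth $j'$ with slope greater than $u$. Consequently, Step 5 needs at most $(r+2)(b+1)$ direct evaluations.*

*Proof* We use induction on $k$. With $b-1$ evaluations we find a measured child $I_1$ of $I$ with $s(I_1)\ge s(I)$. Its depth is $t_0=j+1$. If $j'=t_0$, we are done. If $k=0$, the only other case is $j'=j+2$, and we repeat this operation once.

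Now let $k\ge1$ and $j'>t_0$. Forecast the slopes of all proper descendants of $I_1$ down to depth $j'$. Use the first point of $I_1$ as base, and use the tolerance
$$\tau=16^{-t_0}\delta.\tag{11}$$
Let $\gamma(t)$ be the largest forecast at depth $t$, and put $\gamma(t_0)=s(I_1)$.

If $\gamma(j')>u+2\tau$, measure a node that attains $\gamma(j')$. Either its forecast is refuted or its slope exceeds $u$. So we may assume that
$$\gamma(t_0)-\gamma(j')\ge4^{-j}\delta-2\tau.\tag{12}$$

Define $t_{e+1}=\min\{j',A_{k-1}(t_e)\}$. Since $j'\le A_k(t_0)$, this sequence increases strictly until it reaches $j'$, which takes at most $t_0+1=j+2$ steps. We claim that one of these steps satisfies
$$\gamma(t_e)-\gamma(t_{e+1})\ge4^{-t_e}\delta+4\tau.\tag{13}$$
Otherwise, summation and (12) would give
$$4^{-j}\delta-2\tau<\tfrac134^{-j}\delta+4(j+2)\tau.$$
By (11), this means $32\cdot4^j<12j+30$, which is false for every $j\ge0$.

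Measure a node $I_2$ that attains $\gamma(t_e)$, taking $I_2=I_1$ if $e=0$. Put $u'=\gamma(t_{e+1})+2\tau$. Unless the forecast for $I_2$ is refuted, (13) gives
$$s(I_2)\ge\gamma(t_e)-2\tau\ge u'+4^{-t_e}\delta.$$
Apply the induction hypothesis to $I_2$, with $t_{e+1}$, $u'$, and $k-1$. It yields a refutation, or a measured node of depth $t_{e+1}$ with slope greater than $u'$. By the definition of $u'$, such a node refutes its own forecast. The number of direct evaluations is at most $(b-1)+2+(k+1)(b+1)=(k+2)(b+1)$.

At Step 5 the root is measured and has slope greater than $-\delta$. Apply the search with $j=0$, $j'=J$, $u=-2\delta$, and $k=r$. If it does not refute a forecast, it finds a measured segment $[y_e,y_{e+1}]$ with slope greater than $-2\delta$. By (5) and (8), this slope is at most $-4\delta+\|g(y_e)-v_e\|$. Hence $v_e$ is refuted. □

We can now bound the total number of evaluations.

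**Theorem 2.1** *Assume that $x^0\in\Omega$ and that (4) and (5) hold. Then Algorithm 2.1 returns an approximate solution after at most*
$$3\Delta L^{\frac1{p+\beta-1}}\Big(\frac{13}{\varepsilon}\Big)^{\frac{p+\beta}{p+\beta-1}}+2E+2\tag{14}$$
*evaluations, where $E$ is given by (7).*

*Proof* If the algorithm stops at Step 3, then $\|g(z)-v_j\|\le3\delta$ by (5). So (9) implies (2), and the output is an approximate solution.

Call a *phase* a part of the run in which $\rho$ is constant. A contested probe multiplies $|\mathcal I|$ by at most $1-r^{-1/2}$, since otherwise $v=\Lambda f$ would have been an admissible forecast. Thus a phase contains at most $1+\sqrt r\ln N$ contested probes.

Filtering after a refutation removes every index that supported the forecast. What remains is less than a fraction $r^{-1/2}$ of the set $\mathcal I$ at the time of the forecast, and hence of the set at the start of the iteration. Every unsuccessful iteration, except possibly the last of its phase, ends in this way with $\mathcal I\neq\emptyset$. So a phase contains at most $1+2\ln N/\ln r$ unsuccessful iterations.

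By Lemma 2.2, each unsuccessful iteration uses at most $1+(r+2)(b+1)$ direct evaluations. Therefore a phase costs at most $E$ evaluations, plus one for each successful iteration.

Let $\rho_*=(\delta/L)^{1/a}$ and $X=\Delta/(\delta\rho_*)$. We claim that $i^*$ is never removed when $\rho\le\rho_*$. At Step 2, the error of this candidate is at most $L\rho^a\le\delta$. In Lemma 2.2, all points of $I_1$ lie within $\rho b^{-t_0}$ of the base. Integrating (4) along the polygon, the error in the slope of any descendant of $I_1$ is at most
$$L\rho^ab^{-at_0}\le16^{-t_0}\delta,$$
which is the tolerance (11). This proves the claim.

Thus $\rho$ is halved only when $\rho>\rho_*$. Its initial value is $(X/E)\rho_*$, so there are at most $1+X/E$ phases. Moreover, we always have $\delta\rho\ge\Delta/\max\{E,2X\}$. By (10), there are at most $1+\max\{E,2X\}$ successful iterations. Including the evaluation at $x^0$, the total is at most $3X+2E+2$, which is (14). □

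Since $N$ enters only through its logarithm, we may also treat models with unknown real parameters.

**Corollary 2.1** *Let $x^0\in\Omega$, and let $g$ be Hölder continuous with known constant and exponent. Assume that an evaluation returns models $M^\theta_{\bar x}$ for all $\theta\in[0,1]^D$, and that (4) holds for some unknown $\theta^*$. Assume also that, for a known $G$ and all $x,\bar x,\theta,\theta'$,*
$$\|\nabla M^\theta_{\bar x}(x)-\nabla M^{\theta'}_{\bar x}(x)\|\le G\|\theta-\theta'\|_\infty .$$
*Then, as $\varepsilon\to0$, an approximate solution can be computed with*
$$O\big(\varepsilon^{-\frac{p+\beta}{p+\beta-1}}+D\,\alpha(1/\varepsilon)\log(1/\varepsilon)\big)$$
*evaluations.*

*Proof* We may take $1/\omega$ polynomial in $1/\varepsilon$. Then $J=O(\log(1/\varepsilon))$ and $r\le\alpha(1/\varepsilon)+O(1)$. Put $\tau_{min}=16^{-J}\delta$, and use as candidates a grid with spacing at most $\tau_{min}/(2G)$, so that $\ln N=O(D\log(1/\varepsilon))$. The grid point closest to $\theta^*$ has gradient error at most $\max\{2L\|x-\bar x\|^a,\tau_{min}\}$. Every tolerance of the algorithm is at least $\tau_{min}$, so the proof of Theorem 2.1 applies with $2L$ in place of $L$. □

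**Remark**

The assumptions are used only within distance $\omega$ of the convex hull of $\Omega$. For bounded $\Omega$, the corollary therefore covers
$$f(x)=\varphi(x)+\sum_j\max\{0,w_j^Tx-c_j\}^2,$$
where the Taylor polynomials of the smooth function $\varphi$ are available and the bounded coefficients $w_j,c_j$ are unknown. A function of this type, with known coefficients, motivates the general models of [14]. No identifiability condition on the coefficients is needed.

The extreme case considered in [14] is the one in which the model is $f$ itself. Here our question has an exact answer, and no modulus of continuity is needed.

**Theorem 2.2** *Assume that $\Omega\ne\emptyset$ and that $f$ is one of $N$ known $C^1$ functions $f_1,\dots,f_N$. For all $\varepsilon,\epsilon>0$, an approximate solution can be computed from at most $\lfloor\log_2N\rfloor$ exact values of $f$. In the worst case, no deterministic algorithm uses fewer evaluations, even if it also receives derivatives.*

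*Proof* Every $C^1$ objective $\phi$ has an approximate solution. Indeed, if $\phi>f_{target}$ on $\Omega$, then $\phi+\frac\varepsilon2\sqrt{1+\|x\|^2}$ attains its minimum on $\Omega$, and the AKKT theorem applies.

Call $(f_i(x),\nabla f_i(x))$ the jet of $f_i$ at $x$. One function value determines the jet of $f$ at $x$. To see this, choose $d$ not orthogonal to any nonzero difference $\nabla f_i(x)-\nabla f_j(x)$. For small $t>0$, candidates with different jets at $x$ have different values at $x+td$.

Let $\mathcal I$ be the set of candidates consistent with the data. If there is a point at which no jet is shared by more than half of $\mathcal I$, determine the jet of $f$ there. At most half of $\mathcal I$ survives.

Otherwise, at every $x$ a strict majority shares a jet $(\phi(x),v(x))$. Two strict majorities intersect. So, for all $x$ and $y$, some $f_i$ has the majority jet at both points, and
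$$\phi(y)-\phi(x)-v(x)^T(y-x)=f_i(y)-f_i(x)-\nabla f_i(x)^T(y-x),$$
$$v(y)-v(x)=\nabla f_i(y)-\nabla f_i(x).$$
Since the family is finite, $\phi$ is $C^1$ and $\nabla\phi=v$. Determine the jet of $f$ at an approximate solution for $\phi$. If it is the majority jet, this point is an approximate solution for $f$. If not, less than half of $\mathcal I$ survives.

After at most $\lfloor\log_2N\rfloor$ values, either we have stopped or $f$ is known. This proves the upper bound.

For the lower bound, rescale so that $\varepsilon<1$. Take $n=1$, no constraints, and $f_{target}=-2$. Let $f_i\ge-1$ be smooth, equal to $-x$ for $x\le(i-1)/N$, and equal to $x$ for $x\ge i/N$. The sets of approximate solutions of these functions are disjoint. At any point, all but at most one candidate agree to all orders with $x$ or with $-x$. So an adversary can retain $\lfloor|\mathcal I|/2\rfloor$ candidates at each evaluation. After $\lfloor\log_2N\rfloor-1$ evaluations, at least two remain. □

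**Remark**

Suppose that there are no constraints and that the $f_i$ are $C^2$ and bounded below. The same proof, with Hessians included in the jets, gives $\|g(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\varepsilon I$ from $\lfloor\log_2N\rfloor$ values. This covers the second-order criterion of [9].

Theorem 2.2 might suggest that $E$ can be replaced by $O(\log N)$ in (14). We will show that it cannot. The main step is a game on the real line. Each candidate is a weighted sum of sawtooth functions at widely separated scales. After each evaluation, the adversary alters the candidates by less than (4) allows, so that almost all of them agree again. From now on, "sufficiently large" refers to a threshold that depends only on $a$.

**Lemma 2.3** *Let $T$ be a sufficiently large integer, $P=30T^2$, $Q\ge2^{T^2}$ a power of two, and $\eta=Q^{-1/2}$. There are a power of two $\hat Q$, with $Q\le\hat Q\le A_{2T+4}(Q)$, and functions $\Phi_1,\dots,\Phi_P\in C^2(\mathbb R)$ with the following properties, where $\kappa_i=1+\Phi_i'$.*

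*(i) We have $\Phi_i(0)=\kappa_i(0)=0$, $|\Phi_i|\le\eta$, and $\kappa_i\ge0$. At each point, at most one $\kappa_i$ is nonzero. The number $\hat Q$ bounds $\kappa_i$, $|\kappa_i'|$, and the Lipschitz constant of $\kappa_i'$.*

*(ii) There is a strategy that receives points $t_1=0,t_2,\dots,t_T$ one at a time. On receiving $t_k$, it discards at most $20T$ indices and announces $C^1$ functions $\Phi^k_1,\dots,\Phi^k_P$. Those whose indices have not been discarded have the same value and the same derivative at $t_k$.*

*(iii) For every index $i$ that is never discarded, there is $\varphi\in C^1(\mathbb R)$ with $\varphi(0)=0$ such that, for all $y$ and $k$,*
$$|\varphi(y)-\Phi_i(y)|+|\varphi'(y)-\Phi_i'(y)|\le\eta,\tag{15}$$
$$|\varphi(y)-\Phi^k_i(y)|+|\varphi'(y)-(\Phi^k_i)'(y)|\le\eta|y-t_k|^a.\tag{16}$$

*Proof* *Scales and weights.* For each *level* $l=0,1,\dots$, put
$$c_l=Q^{-Q^l},\qquad b_l=c_l^{-\lceil a\rceil-1}.$$
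The *cells* of level $l$ are the intervals $[jc_l,(j+1)c_l)$ with $j\in\mathbb Z$. Index $i$ *owns* those with $j\equiv i\pmod P$.

Define $R_0(l)=l+1$ and $R_{t+1}(l)=R_t^{(b_l)}(l)$. The set of levels $[l,R_t(l))$ is a *block of rank* $t$. For $t\ge1$, it splits into $b_l$ consecutive blocks of rank $t-1$.

Give weight 1 to $B_0=[1,R_T(1))=\{1,\dots,K\}$. Split it recursively, dividing the weight of each block equally among its parts. For $l\in B_0$ and $0\le k\le T$, let $B_k(l)$ be the block of rank $T-k$ in this subdivision that contains $l$. Write $w(B)$ for the weight of a block, and $w_l=w(\{l\})$. Then $\sum_lw_l=1$ and $w_l\ge b_l^{-T}$.

*Densities.* Let $\theta_{k,l}=w_l/(2w(B_k(l)))$. This is a power of two in $[b_l^{-T}/2,1/2]$. In each cell of level $l$, take the concentric half-open interval of length $\theta_{k,l}c_l$, and let $Z_{k,l}$ be the union of these intervals. Since $c_{l+1}=c_l^Q\le c_lb_l^{-T}/4$,
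$$\text{the boundary of }Z_{k,l}\text{ lies in }c_{l+1}\mathbb Z\setminus c_l\mathbb Z.\tag{17}$$
Put
$$Y_{k,l}=Z_{k,l}\setminus\bigcup_{l'\in B_k(l),\ l'>l}Z_{k,l'}.$$
For fixed $k$, these sets are disjoint as $l$ ranges over one block of rank $T-k$. The numbers $\theta_{k,l'}$ sum to $1/2$ over that block. So $Y_{k,l}$ occupies a fraction at least $\theta_{k,l}/2$ of each cell of level $l$.

Let $\sigma_{k,l,i}$ be constant on the part of $Y_{k,l}$ that lies in the level-$l$ cells owned by $i$, and zero elsewhere. Normalize it to have integral $Pw_lc_l$ on each such cell. Then
$$0\le\sigma_{k,l,i}\le4Pw(B_k(l)).\tag{18}$$

Let $\psi(y)=1-\cos(2\pi y/c_{K+1})$. All our step functions are constant on cells of level $K+1$. Multiplication by $\psi$ makes them $C^1$ and preserves their integrals over these cells. Define
$$\kappa_i=\psi\sum_{l\in B_0}\sigma_{0,l,i},\qquad\Phi_i(y)=\int_0^y(\kappa_i-1),\qquad\hat Q=1/c_{K+2}.$$
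The function $\kappa_i$ has period $Pc_1$ and mean 1, so $|\Phi_i|\le Pc_1\le\eta$. The rest of (i) follows from (18) and the disjointness of the sets $Y_{0,l}$.

*Alterations.* Let $X_k=\{t_1,\dots,t_k\}$ and $d_k(y)=\min\{1,\operatorname{dist}(y,X_k)\}$, with $X_0=\emptyset$ and $d_0=1$. Let $O_{k,l}$ be the union of the level-$l$ cells that meet $X_k$ and of their neighbors. Its points are at distance less than $2c_l$ from $X_k$, and all other points are at distance at least $c_l$. These sets decrease with $l$ and increase with $k$. Let $\nu_k(y)$ be the first $l$ with $y\notin O_{k,l}$, or $\infty$ if there is none.

For $k\ge1$ and $l\in B_0$, define
$$U_{k,l}=O_{k,\min B_k(l)-1}\setminus O_{k,l},\qquad V_{k,l}=U_{k,l}\setminus\bigcup_{1\le k'<k}U_{k',l}.$$
Thus $y\in U_{k,l}$ if and only if $\min B_k(l)\le\nu_k(y)\le l$. The set $U_{k,l}$ is a union of level-$l$ cells and consists of at most $2k$ intervals. Put
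$$v^k_{l,i}=\sigma_{0,l,i}-\sum_{k'=1}^k\mathbf 1_{V_{k',l}}\,\sigma_{k',l,i},\qquad u^k_i=-1+\psi\sum_{l\in B_0}v^k_{l,i}.$$
In particular, $u_i^0=\Phi_i'$.

At a given $y$, all the levels $l$ with $y\in V_{k,l}$ belong to the single block $B_k(\nu_k(y))$. Hence the $k$-th alteration has at most one nonzero term at $y$, among all $l$ and $i$. It follows that
$$u^k_i(y)=-1\quad\text{for all but at most }T+1\text{ indices }i.\tag{19}$$

Let $y\in V_{k,l}$ and $s=\min B_{k-1}(l)$. Then $\nu_{k-1}(y)<s$. For $k=1$ this holds because $\nu_0=0$. For $k\ge2$ it holds because $\nu_{k-1}(y)\le\nu_k(y)\le l$ and $y\notin U_{k-1,l}$. So $d_{k-1}(y)\ge c_s$, and
$$w(B_k(l))\le1/b_s\le d_{k-1}(y)^a/Q.$$
Put $\xi=8T^2P/Q$. The alteration vanishes outside $O_{k,0}$, whose measure is at most 1. By (18),
$$|u^k_i-u^{k-1}_i|\le\xi\,d_{k-1}^{\,a},\qquad\int_{\mathbb R}|u^k_i-u^{k-1}_i|\le\xi.\tag{20}$$

*Agreement.* Let $k\ge1$ and $y\in\mathbb R$. Let $x$ be a point of $X_k$ closest to $y$, and put $d=|y-x|$. We claim that, after excluding at most $8T+10$ indices, all remaining $i,i'$ satisfy
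$$\Big|\int_x^y(u^k_i-u^k_{i'})\Big|\le\xi\min\{1,d\}^{a+1}.\tag{21}$$

We may assume $d>0$. Let $I$ be the closed segment between $x$ and $y$, and let $\nu$ be the first level with $c_\nu\le d$. Call a level-$l$ cell *altered* if it lies in some $U_{k',l}$ with $k'\le k$. The integral of $\psi v^k_{l,i}$ over a level-$l$ cell is $Pw_lc_l$ if the cell is unaltered and owned by $i$, and is zero otherwise. Over part of a cell, it is at most $Pw_lc_l$ in absolute value for the owner, and zero for the other indices. We divide the levels of $B_0$ into four groups.

- For $l>\nu$, the unaltered cells contained in $I$ form at most $T^2+T+1$ runs. In each run, the numbers of cells owned by two indices differ by at most one. There are also at most two partial cells. So all these levels together contribute at most $(T^2+T+3)Pc_{\nu+1}\le\xi c_\nu^{a+1}$ to the left side of (21).

- For $l=\nu$, we have $d<c_{\nu-1}$, so $I\subset O_{k,\nu-1}$ and $I\setminus O_{k,\nu}\subset U_{k,\nu}$. Since $x$ is a closest point of $X_k$ to every point of $I$, the set $I\cap O_{k,\nu}$ lies within $2c_\nu$ of $x$. Thus only two full cells and two partial cells can contribute. We exclude their owners.

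- For $l=\nu-1$, the segment meets at most two cells. We exclude their owners.

- For $l\le\nu-2$, fix $k'$ and a block of rank $T-k'$. Suppose that $I$ meets $Y_{k',l}$ and $Y_{k',l'}$, with $l<l'\le\nu-2$ in this block. Then $I$ contains a boundary point of $Z_{k',l'}$. But $I$ contains at most one point of $c_{\nu-1}\mathbb Z$, and by (17) this point determines $l'$. So the block involves at most two levels, and hence at most four owners. For $k'=0$ there is one block. For $k'\ge1$, the set $V_{k',l}$ meets $I$ only if it contains $x$ or $y$, so at most two blocks matter. We exclude at most $4(2T+1)$ indices.

The last three groups contribute nothing for the remaining indices, and $c_\nu\le\min\{1,d\}$. This proves (21).

*The strategy.* On receiving $t_k$, discard the indices with $u^k_i(t_k)\ne-1$. Put $f_1=0$. For $k\ge2$, let $t_{j(k)}$ be a closest earlier point. Discard also the indices excluded in (21) for $u^{k-1}$, with $x=t_{j(k)}$ and $y=t_k$. Choose a remaining index $i'$ and put
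$$f_k=f_{j(k)}+\int_{t_{j(k)}}^{t_k}u^{k-1}_{i'}.$$
Announce $\Phi^k_i(y)=f_k+\int_{t_k}^yu^k_i$. By (19) and (21), at most $9T+11\le20T$ indices are discarded each time. This proves (ii).

Let $i$ never be discarded, and put $e_k=f_k-\int_0^{t_k}u^T_i$. By (20) and (21),
$$|e_k-e_{j(k)}|\le(T+1)\xi\min\{1,|t_k-t_{j(k)}|\}^{a+1}.$$
For $j<k$ we have $|t_k-t_{j(k)}|\le|t_k-t_j|$ and $|t_{j(k)}-t_j|\le2|t_k-t_j|$. Induction on $k$ therefore gives, for all $j$ and $k$,
$$|e_k-e_j|\le C_T\xi\min\{1,|t_k-t_j|\}^{a+1},\qquad C_T=(T+1)2^{(a+2)T}.$$

Interpolate the values $e_k$ at the points $t_k$ by a $C^1$ function $e$, constant on the two outer half-lines. On each gap between consecutive points, let $e'$ be a tent function supported on the middle half of the gap. Then $|e'|\le4^{a+1}C_T\xi d_T^{\,a}$ and $\int|e'|\le TC_T\xi$.

Put $\varphi(y)=e(y)+\int_0^yu^T_i$, so that $\varphi(t_k)=f_k$. For sufficiently large $T$ we have $(T+4^{a+1}TC_T)\xi\le\eta/2$, because $Q\ge2^{T^2}$. By (20), for $0\le k\le T$,
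$$|\varphi'-u^k_i|\le\tfrac12\eta\,d_k^{\,a},\qquad\int_{\mathbb R}|\varphi'-u^k_i|\le\tfrac12\eta.$$
Integration from $0$ gives (15), and integration from $t_k$ gives (16).

*The size of $\hat Q$.* For $l\ge Q$,
$$b_l\le1/c_{l+1}\le l^{l^{l+1}}\le2^{2^{2^l}}\le A_3(l).$$
By induction on $t$, we get $R_t(l)\le A_{2t+3}(l)$ for $l\ge Q$, since
$$R_{t+1}(l)\le A_{2t+3}^{(b_l)}(l)\le A_{2t+4}(A_3(l))\le A_{2t+5}(l).$$
The function $R_T$ is increasing, so $K+1\le A_{2T+3}(Q)$. Hence $\hat Q\le A_3(A_{2T+3}(Q))\le A_{2T+4}(Q)$. □

We now chain copies of this game, so that each copy is hidden until the preceding one has been played.

**Theorem 2.3** *Let $r$ be a sufficiently large integer and let $8r^2\le N\le A_{r-2}(1)$. Put $\varepsilon=1/4$, $L=\Delta=1$, and $\omega=52/A_r(1)$, so that $r$ agrees with (6). For every deterministic algorithm there is an unconstrained problem, of dimension at most $2\log_2N$ and satisfying (4) and (5), on which the algorithm needs at least*
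$$\frac{r\ln N}{18\ln r}$$
*evaluations to return an approximate solution. Hence, for these parameters, the optimal deterministic worst-case number of evaluations is $\Theta(r\log N/\log r)$, with constants that depend only on $a$.*

*Proof* Let $T=\lfloor(r-7)/2\rfloor$, $P=30T^2$, and $m=\lfloor\log_PN\rfloor\ge1$. For $j=1,\dots,m$, apply Lemma 2.3 with $Q_j$, where $Q_1=2^{T^2}$ and $Q_{j+1}=\hat Q_j^T$. We mark the resulting objects with the subscript $j$.

Choose smooth functions $\chi$, $V$, and $W$ on $\mathbb R$, with second derivatives bounded by an absolute constant, as follows.

- The function $\chi$ is fixed, equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $s\chi'(s)\le0$.
- The function $V$ satisfies $-6P\le V\le0$, $sV'(s)\ge0$, and $|V'(s)|\le1$, with $|V'(s)|=1$ for $1\le|s|\le5P$.
- The function $W$ is convex, vanishes on $[0,4P]$, and satisfies $|W'|=1$ outside $(-1,4P+1)$.

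The variables are $(y_j,z_j)$ for $j=1,\dots,m$, and $x^0=0$. Write $\zeta_j=\hat Q_j^{-2}$ and $s_j=z_j/\zeta_j$. For $\mathbf i\in\{1,\dots,P\}^m$ and functions $\varphi_1,\dots,\varphi_m$, define
$$F[\mathbf i;\varphi_1,\dots,\varphi_m]=\sum_{j=1}^m\big(\zeta_jW(s_j)+\Pi_jG_j\big),$$
where
$$\Pi_j=\prod_{j'<j}\chi(s_{j'}-4i_{j'}),\qquad G_j=\varphi_j(y_j)-2\eta_j+\zeta_j\kappa_{j,i_j}(y_j)V(s_j-4i_j).$$
The vectors $\mathbf i$ index the candidates. The other $N-P^m$ candidates are zero.

*The adversary.* We may assume that the algorithm never repeats a point, and we treat its output as one more evaluation. The adversary answers $m(T-1)$ evaluations in $m$ stages, adding arbitrary points if the algorithm stops earlier.

At the start of stage $j$, the indices $i_1,\dots,i_{j-1}$ and the functions $\varphi_1,\dots,\varphi_{j-1}$ have been fixed. The strategy of the $j$-th game receives $0$, and then the coordinates $y_j$ of the next $T-1$ evaluation points. At each of these evaluations, the adversary also discards any index $i$ with $\kappa_{j,i}(y_j)\ne0$ or $|s_j-4i|<2$. There are at most two such indices. In round $k$ of the game, the model returned for a candidate $\mathbf i'$ is
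$$F[\mathbf i';\varphi_1,\dots,\varphi_{j-1},\Phi^k_{j,i'_j},\Phi_{j+1,i'_{j+1}},\dots,\Phi_{m,i'_m}].\tag{22}$$

Consider the candidates that begin with $i_1,\dots,i_{j-1}$ and whose $j$-th index has not been discarded. At the evaluation point, the factors $\kappa_{j,i'_j}$ and $\chi(s_j-4i'_j)$ vanish together with their first derivatives. By (ii), the models (22) of these candidates have a common value and gradient there. The adversary returns this value and gradient.

At most $T(20T+2)<P$ indices are discarded during the stage. At its end, the adversary fixes a remaining index $i_j$ and a function $\varphi_j$ given by (iii). Finally, let $f=F[\mathbf i;\varphi_1,\dots,\varphi_m]$. At base points that were not evaluated, let all the models equal $f$.

*Verification of (4).* By the Leibniz rule and $Q_j=\hat Q_{j-1}^T$, the derivatives of $\Pi_j$ of order at most $\lceil a\rceil+1$ are bounded by $Q_j^{1/4}$ when $T$ is sufficiently large. Let $\bar x$ be evaluated in round $k$ of stage $j$. Then
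$$f-M^{\mathbf i}_{\bar x}=\Pi_j(\varphi_j-\Phi^k_{j,i_j})+\sum_{j'>j}\Pi_{j'}(\varphi_{j'}-\Phi_{j',i_{j'}}).$$
For $j'>j$, the function $\Pi_{j'}$ vanishes to all orders at $\bar x$. So both $|\Pi_{j'}(x)|$ and $\|\nabla\Pi_{j'}(x)\|$ are at most $Q_{j'}^{1/4}\|x-\bar x\|^a$. By (15) and (16), $f(\bar x)=M^{\mathbf i}_{\bar x}(\bar x)$ and
$$\|g(x)-\nabla M^{\mathbf i}_{\bar x}(x)\|\le\Big(\sum_{j'}Q_{j'}^{-1/4}\Big)\|x-\bar x\|^a\le\|x-\bar x\|^a.$$
This proves (4). It also shows that the returned values and gradients are those of $f$.

*Verification of (5).* Let $F_0=F[\mathbf i;\Phi_{1,i_1},\dots,\Phi_{m,i_m}]$. By (15),
$$\|g-\nabla F_0\|\le\sum_jQ_j^{-1/4}\le\delta/4.$$
By (i), $\nabla F_0$ has Lipschitz constant at most $C\hat Q_m^4$, with $C$ absolute.

Moreover, $Q_{j+1}\le A_{2T+4}(Q_j)^T\le A_{2T+5}(Q_j)$. Both $m$ and $Q_1$ are at most $A_{2T+6}(1)$, because $2T+6\ge r-2$ and $T$ is large. Hence
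$$\hat Q_m^T=Q_{m+1}\le A_{2T+5}^{(m)}(Q_1)\le A_{2T+6}(A_{2T+6}(1))=A_{2T+7}(1)\le A_r(1).$$
Thus $C\hat Q_m^4\omega\le52C\hat Q_m^{4-T}\le\delta/2$, and (5) holds.

*No evaluated point is an approximate solution.* We have $|\varphi_j|\le2\eta_j$ and $6P/\hat Q_j\le\eta_j$, so $-5\eta_j\le G_j\le0$. Also $f(0)=-2\eta_1$. Therefore the value $f_{target}=f(0)-1$ is never reached.

At each evaluated point, $|s_j-4i_j|>1$ for some $j$. Take the first such $j$, so that $\Pi_j=1$, and write $\kappa=\kappa_{j,i_j}(y_j)$. If $\kappa\le1/2$, then
$$\partial f/\partial y_j\le-1+\kappa+2\eta_j<-1/4.$$
If $\kappa>1/2$, we use
$$\partial f/\partial z_j=W'(s_j)+\kappa V'(s_j-4i_j)+H\chi'(s_j-4i_j),$$
where $H\le0$ collects the later terms. Each of the three summands is zero or has the sign of $s_j-4i_j$, and one of the first two has absolute value at least $1/2$. In both cases $\|g\|>\varepsilon$.

So at least $m(T-1)$ evaluations are needed. For large $r$ we have $m\ge\ln N/(6\ln r)$ and $T-1\ge r/3$, which gives the stated bound. The matching upper bound is Theorem 2.1. □

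## 3 Conclusions

The complexity theory of general high-order models does not require knowing which model is accurate. Under (4) and (5), and from a feasible point, uncertainty among $N$ candidates adds an almost logarithmic term to the number of evaluations. The algorithm need not identify the right candidate. It only needs each failed attempt at descent to eliminate most of the remaining ones.

The inverse Ackermann factor comes from the inexactness of the models. It is absent when the objective is itself one of the candidates. It is unavoidable for deterministic algorithms in the range of Theorem 2.3, for every fixed order $p+\beta>1$.

The lower bound is proved with the first term of (14) held constant. We do not claim that (14) is sharp for every joint choice of the parameters, and we do not know whether randomization removes the factor $r/\log r$. Also, Algorithm 2.1 consults all the remaining candidates along a path with many short feasible steps. Its arithmetic cost can therefore be large, and in Corollary 2.1 it is exponential in $D$. Efficient implementations for structured families of models remain to be found.
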